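\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Global Convergence of SGD with a Nearly Optimal Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that stochastic gradient descent (SGD), run with a single step size on all layers of a randomly initialized deep network, converges once the number of parameters is \emph{nearly linear in the complexity of the data}. We measure complexity by the number $N$ of labeled prototypes needed to summarize the $n$ training points in $\R^d$. Always $N\le n$, and $N$ can be far smaller.

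If the two classes are separated, a fully connected network with $\tilde O(N+d)$ parameters reaches perfect training accuracy in polynomial time. For arbitrary labels, its loss competes with that of the best summary. For $n$ separated points with arbitrary bounded labels, $\tilde O(n+d)$ parameters suffice to drive the squared loss to zero. The dependence on $N$ and $n$ is optimal up to logarithmic factors. We make no distributional assumption and no assumption about the trajectory. The guarantees extend to a network placed on top of an arbitrary smooth model and trained jointly with it. The activation is a smoothed ReLU. For ReLU itself we obtain the same sizes, without a bound on the running time.
\end{abstract}

\section{Introduction}
How large must a network be before stochastic gradient descent (SGD) is guaranteed to fit its training set? About $n$ parameters are enough to represent $n$ arbitrary labels. Yet the known guarantees for training all layers from a standard random initialization, on worst-case data, need polynomially more \cite{ALS,Du,ZG,CCZG,Nguyen}.

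Schwartzman \cite{Sch} aimed beyond this gap, at \emph{underparameterized} models, for which the complexity of the function should matter more than $n$. That work derives convergence from two hypotheses: SGD keeps improving the accuracy on its batches, and the functions that it visits have low Kolmogorov complexity. Both concern the trajectory, so they cannot be checked before training. We prove a guarantee whose hypotheses concern only the data and the initial model. It covers underparameterized networks, and it also closes the gap above.

\paragraph{Overview of our results}
We consider plain SGD in epochs, with any batch size and any order of the data. All statements concern the training set. Section~\ref{sec:conv} gives the formal assumptions. Informally, they are as follows.
\begin{enumerate}
\item The network is fully connected and has $L\ge2$ hidden layers. The last of them is wide and the others have polylogarithmic width. The weights start as independent Gaussians with the usual fan-in variances, and all of them are trained with the same step size.
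\item The inputs are unit vectors in $\R^d$. They may be raw data. They may also be produced by an arbitrary smooth model, the \emph{body}, which is trained as well.
\item The loss is convex and smooth in the output. Logistic loss and squared loss are examples.
\end{enumerate}

A \emph{summary} of the data consists of $N$ training points, called prototypes, and a value for each. Prototypes closer than $\delta$ must have values within $\eps$. A summary predicts the value of a prototype on a small ball around it. Below, $\tilde O$ hides powers of $L$, $\log n$, $1/\delta$, $1/\eps$ and the range of the values. For raw inputs we prove the following, with high probability and in polynomial time.
\begin{itemize}
\item With $\tilde O(N+d)$ parameters, SGD essentially matches the loss of the best summary with $N$ prototypes. This holds for \emph{every} dataset (Theorem~\ref{thm:main}).
\item If oppositely labeled points are $\delta$ apart, SGD reaches $100\%$ accuracy. Here $N$ is the covering number of the inputs at scale $\delta/\mathrm{poly}(L,\log n)$ (Corollary~\ref{cor:class}).
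\item If all points are $\delta$ apart up to sign, then with $\tilde O(n+d)$ parameters the squared loss tends to zero geometrically, for arbitrary labels in $[-1,1]$ (Theorem~\ref{thm:interp}).
\end{itemize}
For example, two separated classes on a fixed compact manifold are fitted perfectly with $d\cdot\mathrm{polylog}(n)$ parameters. With a body that is $G$-Lipschitz in its parameters, the wide layer grows by a factor $O(1+G^2d)$. Its width does not depend on the architecture of the body in any other way.

A summary can be written down in $\tilde O(N)$ bits given the inputs. It thus plays the role of the Kolmogorov complexity hypothesis of \cite{Sch}, but it is a property of the data. Section~\ref{sec:lower} shows that $\tilde\Omega(N)$ parameters are necessary.

The results have limits. We certify progress through the output layer and prove that training the other layers cannot destroy it. We do not show that they learn useful features. We need one layer with about $N$ neurons, so networks of uniform width $\tilde O(\sqrt N)$ are not covered. The hidden powers are large, and older bounds can be better when $1/\delta$ is a power of $n$. Finally, the polynomial time bound requires a smoothed ReLU.

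\paragraph{Outline of our techniques}
Let $m$ be the width of the wide layer. During training, the inputs to that layer may move by about $\sqrt{n/m}$ each. The usual analysis treats this as a perturbation of a feature matrix with $n$ rows. That costs another factor $\sqrt n$ and forces $m\gtrsim n^2$. We instead prove statements that hold \emph{simultaneously for all} nearby positions of these inputs.

Our first tool is a coding argument. A nonnegative unit vector defines a probability distribution through its squared coordinates. We draw $D$ samples from it, decode them to the most likely prototype, and output that prototype's value. The expected output is a bounded polynomial of degree $2D$. Projecting onto the span of the prototypes compresses it to coefficient norm about $\sqrt N$, in any dimension and however much the prototypes overlap. A random layer with $\tilde O(N)$ neurons can then express this polynomial. Since the polynomial varies slowly, one fixed output vector remains good while the earlier layers move.

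Our second tool gives exact interpolation. Take $2M$ equally spaced weight vectors on a random ellipse and add their ReLU responses with alternating signs. This cancels every polynomial of degree below $M$. After one narrow layer, any four data points are linearly independent, and so the alternating sums behave like four-wise independent variables. It follows that every linear combination of data points is detected by a noticeable fraction of the neurons. The failure probability is small enough for a union bound over all positions of all $n$ points.

\paragraph{Related work}
For separated data, Allen-Zhu, Li and Song \cite{ALS} need width $n^{24}L^{12}$, and Zou and Gu \cite{ZG} need $n^8L^{12}$. When only the classes are separated, Chen et al.\ \cite{CCZG} need $n^{12}L^{22}$. Polylogarithmic width is known if the tangent features are assumed to separate the data with constant margin \cite{JT,CCZG}. Nguyen \cite{Nguyen} argues through the output layer, as we do, and needs one wide layer. Its width is linear for a special initialization and quadratic or cubic for a standard one. See also \cite{TGHSS} for a recent thermodynamic approach.

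The closest work is by Kawaguchi and Huang \cite{KH}, who use the same narrow-then-wide shape with $\tilde O(n)$ parameters. Their proof sets the step size of all hidden layers to zero, and their iteration count involves the norm of a solution, which is not bounded. Bresler and Nagaraj \cite{BN} obtain quantitative bounds with $\tilde O(n)$ neurons, again training only the output layer. The nearly optimal sizes in \cite{Dan1,Dan2,BAM} require random data, together with a duplicated and rescaled initialization or a single large step.

Covering numbers appear in the work of Dirksen et al.\ \cite{DGJS} on when \emph{untrained} random layers make two classes linearly separable. Li et al.\ \cite{LSO} train shallow networks on well-separated clusters, with width polynomial in the number of clusters. Smoothed ReLUs are used in \cite{CLB}. We know of no published polynomial-time guarantee at nearly linear size for worst-case separated data, standard initialization and training of all layers.

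Several of our ingredients are borrowed. The path-length argument goes back to {\L}ojasiewicz and Polyak (see \cite{OS}). Claim~\ref{cl:stab} adapts the stability analysis of \cite{ALS}. We also use random features \cite{RR}, the Bhattacharyya bound from coding theory, and the small-ball method \cite{KM}.

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} defines the model and develops our general tools. Section~\ref{sec:conv} proves the convergence theorems and the lower bound.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural. We write $\norm{\cdot}$ for the Euclidean norm of a vector or tensor, and for the operator norm of a matrix. The letters $C,c$ denote positive absolute constants that may change from line to line. We assume that $n$ exceeds an absolute constant. ``With high probability'' (w.h.p.) means with probability at least $1-1/n$ over the initialization.

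The parameter vector is $\theta=(\psi,W_1,\dots,W_L,v)$, with $L\ge2$. On example $i$ the body outputs $\phi_i(\psi)\in\R^d$, and the model computes
\[
h_{i,0}=\phi_i(\psi),\qquad h_{i,l}=\sigma(W_lh_{i,l-1}),\qquad f_i(\theta)=\ip{v,h_{i,L}}.
\]
In a \emph{plain} network there is no $\psi$, and $\phi_i$ is the $i$-th input. Layers $1,\dots,L-1$ have width $k$ and layer $L$ has width $m$. A superscript $0$ marks initial values. The vector $\psi^0$ is fixed. The other initial weights are independent centered Gaussians, as in \cite{He}. Their variance is $2/k$ in $W_2,\dots,W_L$ and $1/m$ in $v$. In $W_1$ it is $2$, because the inputs will have norm $1$ rather than $\sqrt d$.

For $\tau>0$, we call $\sigma$ a \emph{$\tau$-rectifier} if $\sigma'$ is $(1/\tau)$-Lipschitz and
\[
|\sigma(t)-t_+|\le\tau,\qquad |\sigma'(t)-\mathbf 1[t>0]|\le\min\{1,\tau/|t|\}.
\]
Examples are $\tau\sigma_1(t/\tau)$, where $\sigma_1$ is softplus, GELU or SiLU. Using one of these amounts to using $\sigma_1$ itself, with the inputs divided by $\tau$ and the output multiplied by $\tau$. The $0$-rectifier is ReLU. Every rectifier is $2$-Lipschitz.

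The objective is $F=\frac1n\sum_iF_i$, where $F_i=\ell_i\circ f_i$. Each $\ell_i$ is convex and nonnegative, has a $1$-Lipschitz derivative, and satisfies $\ell_i(0)\le1$. It follows that $|\ell_i'|^2\le2\ell_i$ and $\ell_i(t)\le2+t^2$.

\paragraph{SGD}
Each epoch orders the examples arbitrarily, for instance by a fresh shuffle, and cuts them into $n/b$ batches of size $b$. For each batch $A$ in turn it performs
\[
\theta\gets\theta-\frac{\alpha}{b}\sum_{i\in A}\nabla F_i(\theta).
\]
We put $\eta=\alpha n/b$. Let $\ball$ be the ball of radius $\varrho\le1$ around $\theta^0$. We will verify one of two conditions.
\begin{itemize}
\item[(A)] There are $v^*$, $R,\zeta>0$ and $\bar F\ge0$ with $\norm{v^*-v^0}\le R$ and $5R\log(F(\theta^0)/\zeta)\le\varrho$, such that replacing $v$ by $v^*$ in any $\theta\in\ball$ gives loss at most $\bar F$.
\item[(B)] There is $\gamma>0$ with $5\sqrt{2F(\theta^0)}\le\gamma\varrho$, such that $\norm{\nabla_vF}\ge\gamma\sqrt{2F}$ on $\ball$.
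\end{itemize}

\begin{lemma}\label{lem:sgd}
Let $\tau>0$. Let $J\ge2$ bound $\norm{\nabla f_i}$ and the Lipschitz constant of $\nabla F_i$ on $\ball$, for all $i$. Let it also bound $\sqrt{2F(\theta^0)}$ and $1/\varrho$, as well as $R$ and $1/\zeta$ under (A), or $1/\gamma$ under (B). Suppose that $\eta\le1/(8J^5)$. Under (A), SGD reaches $F\le\bar F+\zeta$ within $R^2/(\eta\zeta)$ epochs. Under (B), the loss after $t$ epochs is at most $(1-\eta\gamma^2)^tF(\theta^0)$.
\end{lemma}
\begin{proof}
We argue by induction over epochs. Suppose that an epoch starts at $\theta$, with $\norm{\theta-\theta^0}\le\varrho/2$ and $s:=\sqrt{2F(\theta)}\le J$. Then $\frac1n\sum_i\norm{\nabla F_i(\theta)}\le Js$. If the iterates so far are within $2\eta Js$ of $\theta$, the next one is within $\eta Js+\eta J\cdot2\eta Js\le2\eta Js$. Thus the epoch stays in $\ball$, and it ends at
\[
\theta^+=\theta-\eta(\nabla F(\theta)+\mathrm{err}),\qquad\norm{\mathrm{err}}\le2\eta J^2s.
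\]
Whenever $\norm{\mathrm{err}}\le\norm{\nabla F(\theta)}/4$, smoothness gives
\begin{equation}\label{eq:desc}
F(\theta^+)\le F(\theta)-\frac\eta2\norm{\nabla F(\theta)}^2,\qquad
\norm{\theta^+-\theta}\le\frac52\cdot\frac{F(\theta)-F(\theta^+)}{\norm{\nabla F(\theta)}}.
\end{equation}

Under (A), suppose also that $\norm{v-v^*}\le R$ and $\Delta:=F(\theta)-\bar F>\zeta$. Since $F$ is convex in $v$, we have $\ip{\nabla_vF,v-v^*}\ge\Delta$. Hence $\norm{\nabla F}\ge\Delta/R\ge J^{-2}$, and \eqref{eq:desc} applies. Moreover,
\[
\norm{v^+-v^*}^2\le\norm{v-v^*}^2-2\eta\Delta+8\eta^2J^4\le\norm{v-v^*}^2-\eta\zeta.
\]
This maintains $\norm{v-v^*}\le R$ and bounds the number of epochs. If the new excess $\Delta^+$ is still above $\zeta$, then \eqref{eq:desc} gives $\norm{\theta^+-\theta}\le\frac52R\log(\Delta/\Delta^+)$. These bounds telescope to at most $\varrho/2$, which closes the induction.

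Under (B) we have $\norm{\nabla F}\ge\gamma s$, so \eqref{eq:desc} applies and gives the stated rate. It also gives $\norm{\theta^+-\theta}\le\frac5{2\gamma}(s-s^+)$, where $s^+=\sqrt{2F(\theta^+)}$. These bounds again telescope to at most $\varrho/2$.
\end{proof}

\begin{lemma}\label{lem:relu}
Let $\sigma$ be ReLU, with any value $\sigma'(0)\in[0,1]$ in backpropagation. Under (A), SGD reaches $F\le\bar F+\zeta$ for all sufficiently small $\eta$. Under (B), for each $\zeta>0$ it reaches $F\le\zeta$ for all sufficiently small $\eta$.
\end{lemma}
\begin{proof}
Let $\mathcal D_i(\theta)$ be the convex hull of the outputs of backpropagation for $F_i$, where each neuron may use any $\sigma'(0)\in[0,1]$. This map is locally bounded and has a closed graph. The $v$-component of each of its elements is $\nabla_vF_i$. A Lipschitz function of time has zero derivative almost everywhere on its zero set. So along a Lipschitz curve, at almost every time, $\frac{d}{dt}F_i=\ip{g,\dot\theta}$ for all $g\in\mathcal D_i(\theta)$ (see \cite{BP}).

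Put $\bar F=0$ under (B), and let each epoch take time $\eta$. Suppose that there are runs with $\eta\to0$ on which $F>\bar F+\zeta$ up to a time $T$. Interpolate them linearly, and stop them at distance $\varrho/2$ from $\theta^0$. By Arzel\`a--Ascoli a subsequence converges uniformly. The limit solves $\dot\theta\in-\frac1n\sum_i\mathcal D_i(\theta)$, since uniform limits of approximate solutions of a bounded, convex-valued inclusion with closed graph are solutions \cite[Section 1.4]{AC}. Along the limit, $F\ge\bar F+\zeta$ and $\frac d{dt}F=-\norm{\dot\theta}^2$.

Under (A), $\frac d{dt}\norm{v-v^*}^2\le-2\zeta$ and $\norm{\dot\theta}\ge(F-\bar F)/R$. The curve therefore has duration at most $R^2/(2\zeta)$ and length at most $R\log(F(\theta^0)/\zeta)$. Under (B), $F$ decays at rate $2\gamma^2$, and the length is at most $\sqrt{2F(\theta^0)}/\gamma$. In both cases the length is below $\varrho/2$, and the duration is bounded independently of $T$. For large $T$ this is a contradiction.
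\end{proof}

\paragraph{Hermite polynomials}
We use the following standard facts \cite{OD,DFS}. Let $H_q$ be the orthonormal Hermite polynomials, let $\xi\sim N(0,1)$ and let $w\sim N(0,I_k)$. For unit vectors $e$, the map $e^{\otimes q}\mapsto H_q(\ip{w,e})$ extends to a linear isometry $A\mapsto\Psi_A$ from symmetric $q$-tensors into $L^2$. For square-integrable $\chi$,
\begin{equation}\label{eq:herm}
\E[\Psi_A(w)\chi(\ip{w,e})]=\E[\chi(\xi)H_q(\xi)]\,\ip{A,e^{\otimes q}}.
\end{equation}
Expanding in product Hermite polynomials and using $\E[\xi^2H_j(\xi)^2]=2j+1$ gives $\E[\Psi_A^2\norm w^2]=(k+2q)\norm A^2$. Next, let $Z,Z'$ be independent standard Gaussian vectors, and let $\chi$ be orthogonal to all polynomials of degree below $M$. For $0\le t\le1$,
\begin{equation}\label{eq:noise}
\big\|\E[\chi(tZ+\sqrt{1-t^2}Z')\mid Z]\big\|_{L^2}\le t^M\norm\chi_{L^2}.
\end{equation}

The coefficients $\mu_q=\E[\xi_+H_q(\xi)]$ satisfy $|\mu_q|=(q-3)!!/\sqrt{2\pi\,q!}\ge cq^{-5/4}$ for even $q\ge2$. For unit vectors with $\ip{e,e'}=t=\cos\varphi$,
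\[
\kappa(t):=2\E[\ip{w,e}_+\ip{w,e'}_+]=2\sum_q\mu_q^2t^q=t+\frac{\sin\varphi-\varphi\cos\varphi}{\pi}.
\]
The function $\kappa$ is nonnegative, increasing and $1$-Lipschitz on $[-1,1]$. Since $0\le\sin\varphi-\varphi\cos\varphi\le\varphi^3/3$ and $1-t\ge2\varphi^2/\pi^2$, we have
\begin{equation}\label{eq:kappa}
s(1-2\sqrt s)\le1-\kappa(1-s)\le s.
\end{equation}

\paragraph{Representing prototypes}
The next lemma is the coding argument from the introduction.

\begin{lemma}\label{lem:code}
Let $e_1,\dots,e_N\in\R^k$ be unit vectors with nonnegative coordinates. Let $\bar g_1,\dots,\bar g_N\in[-K,K]$, and let $D\ge1$ be an integer. There is a symmetric tensor $A$ with $\norm A\le K\sqrt N$ such that $Q(e)=\ip{A,e^{\otimes2D}}$ has the following properties.
\begin{enumerate}
\item On the unit sphere, $|Q|\le K$ and $Q$ is $2K\sqrt D$-Lipschitz.
\item $Q(e_p)=\sum_{p'}\pi_{pp'}\bar g_{p'}$, where $\pi$ is a stochastic matrix with $\pi_{pp'}\le\ip{e_p,e_{p'}}^D$.
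\end{enumerate}
\end{lemma}
\begin{proof}
The coordinates of $(\R^k)^{\otimes D}$ are indexed by words $s\in[k]^D$, and $P_p(s)=(e_p^{\otimes D})_s^2$ is a probability distribution on words. Let $p(s)$ be an index $p$ that maximizes $P_p(s)$. Let $T$ be the diagonal matrix with entries $\bar g_{p(s)}$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $e_p^{\otimes D}$. Define
\[
Q(e)=\ip{e^{\otimes D},\Pi T\Pi\,e^{\otimes D}}.
\]
The matrix $\Pi T\Pi$ has norm at most $K$ and rank at most $N$. Its Frobenius norm is therefore at most $K\sqrt N$, and we take $A$ to be its symmetrization as a $2D$-tensor. The first property follows from
\[
\norm{e^{\otimes D}-e'^{\otimes D}}^2=2-2\ip{e,e'}^D\le D\norm{e-e'}^2.
\]
Since $\Pi$ fixes $e_p^{\otimes D}$, the formula in the second property holds with $\pi_{pp'}=P_p\{s:p(s)=p'\}$. On this event $P_p(s)\le P_{p'}(s)$. As the coordinates are nonnegative,
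\[
\pi_{pp'}\le\sum_s\sqrt{P_p(s)P_{p'}(s)}=\ip{e_p,e_{p'}}^D.\qedhere
\]
\end{proof}

\paragraph{Concentration bounds}
Besides the Chernoff and Paley--Zygmund inequalities, we use four standard bounds. The first three are in \cite{Ver}. The fourth is symmetrization followed by the contraction principle \cite[Theorem 4.12]{LT}.
\begin{itemize}
\item[(C1)] An average of $k$ independent variables of sub-exponential norm $O(1)$ deviates from its mean by more than $s\le1$ with probability at most $2e^{-cks^2}$.
\item[(C2)] A standard Gaussian $k\times k'$ matrix has norm at most $\sqrt k+\sqrt{k'}+s$, except with probability $2e^{-cs^2}$.
\item[(C3)] Consider a centered Gaussian process on a ball of radius $s$ in $\R^k$, whose increments have standard deviation $O(\norm{z-z'})$. Its oscillation is $O(s\sqrt k)$, except with probability $2e^{-k}$.
\item[(C4)] Let $w_1,\dots,w_{m'}$ be independent copies of $w$. If $\sigma$ is $2$-Lipschitz and $|\sigma(0)|\le1$, then for any $\Psi$,
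\[
\E\sup_{\norm z\le2}\Big|\frac1{m'}\sum_j\Psi(w_j)\sigma(\sqrt2\ip{w_j,z})-\E[\Psi(w)\sigma(\sqrt2\ip{w,z})]\Big|
\]
is at most $C\big(\E[\Psi^2(1+\norm w^2)]/m'\big)^{1/2}$.
\end{itemize}

\section{Convergence guarantees at nearly optimal size}\label{sec:conv}
We now verify conditions (A) and (B) for a random network. We first control the narrow layers, and then treat the two conditions in turn.

\paragraph{Notations}
Fix $\eps\in(0,1]$, a range $B\ge\log(n/\eps)$, and a scale $0<\delta\le\eps/(BL)$.
\begin{itemize}
\item $\omega=C_0/\delta$, where $C_0$ is an absolute constant chosen large compared with all the others. Note that $LB/\eps\le\omega/C_0$.
\item $r=\eps\delta/(50B^2)$ and $\rho=\omega^{-24}$. Note that $r\ge\delta^3/50\ge\omega^{-3}$.
\item $x_i=\phi_i(\psi^0)$ is the $i$-th input to the network at initialization.
\item A \emph{summary} is a set $\mathcal P\subseteq[n]$ with values $g_p\in[-B,B]$, such that $|g_p-g_{p'}|\le\eps$ whenever $\norm{x_p-x_{p'}}<\delta$.
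\item Given a summary, example $i$ may be charged $\max_{|t|\le15\eps}\ell_i(g_p+t)$ for any $p\in\mathcal P$ with $\norm{x_i-x_p}\le r$. It may instead be charged $\max_{|t|\le8B}\ell_i(t)$, as an outlier. The \emph{cost} of the summary is the average over $i$ of the smallest available charge.
\end{itemize}

\paragraph{Assumptions}
\begin{enumerate}
\item $\norm{x_i}=1$ for all $i$.
\item On the unit ball around $\psi^0$, each $\phi_i$ is $G$-Lipschitz and has an $H$-Lipschitz Jacobian. We put $\Gamma=1+G\sqrt d$. For a plain network, $G=H=0$ and $\Gamma=1$.
\item $\sigma$ is a $\tau$-rectifier with $0\le\tau\le\rho$.
\item $k=\lceil\omega^{20}\rceil$ and $m\ge\Gamma^2N\omega^{82}$, for some integer $1\le N\le n$.
\end{enumerate}
At the smallest allowed $m$, the network has $(\Gamma^2N+d)\,\omega^{O(1)}$ parameters outside the body. From now on $\ball$ has radius $\varrho=\rho/\Gamma$. Since $\omega\ge C_0L\log n$, we can afford $\mathrm{poly}(n,L)$ bad events of probability $e^{-c\omega}$. Each claim below fails with probability $O(n^{-2})$, so w.h.p.\ they all hold together.

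\paragraph{The narrow layers}
Put $V_1=W_1/\sqrt k$, and $V_l=W_l$ for $2\le l<L$. Put $z_{i,0}=\phi_i(\psi)$, and $z_{i,l}=h_{i,l}/\sqrt k$ for $1\le l<L$. Then
\[
z_{i,l}=\sigma(\sqrt k\,V_lz_{i,l-1})/\sqrt k .
\]
We compare these vectors with the initial ReLU features, defined by $a_{i,0}=x_i$ and $a_{i,l}=(V_l^0a_{i,l-1})_+$. Abbreviate $z_i(\theta)=z_{i,L-1}$ and $a_i=a_{i,L-1}$. Let $e_i=a_i/\norm{a_i}$, which has nonnegative coordinates. Let $Z_i$ be the ball of radius $1/k$ around $a_i$. We write $\kappa^l$ for the $l$-th iterate of $\kappa$.

\begin{claim}\label{cl:geo}
W.h.p., for all $i,j$ and $l<L$,
\begin{equation}\label{eq:gram}
|\ip{a_{i,l},a_{j,l}}-\kappa^l(\ip{x_i,x_j})|\le\omega^{-8}.
\end{equation}
Both $\norm{a_i-a_j}$ and $\norm{e_i-e_j}$ are at most $\norm{x_i-x_j}+r$. If $\norm{x_i-x_j}\ge\delta$, then $\kappa^l(\ip{x_i,x_j})\le1-\delta^2/4$ and $\ip{e_i,e_j}\le1-\delta^2/5$.
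\end{claim}
\begin{proof}
Condition on the first $l-1$ layers, and let $t$ be the cosine between $a_{i,l-1}$ and $a_{j,l-1}$. By (C1), except with probability $2e^{-\omega}$,
\[
\frac{\ip{a_{i,l},a_{j,l}}}{\norm{a_{i,l-1}}\norm{a_{j,l-1}}}=\kappa(t)\pm C\sqrt{\omega/k}.
\]
So each layer multiplies norms by $1\pm C\sqrt{\omega/k}$, and applies $\kappa$ to cosines up to an error of the same order. Since $\kappa$ is $1$-Lipschitz, the total error is $CL\sqrt{\omega/k}\le\omega^{-8}$. This proves \eqref{eq:gram}. The distance bounds follow from $\kappa(t)\ge t$ and $3\omega^{-4}\le r$.

For the last statement, monotonicity lets us start from $s=\delta^2/2$ in \eqref{eq:kappa}. Each iteration multiplies $s$ by at least $1-\sqrt2\delta\ge1-1/(2L)$. Hence $s$ stays above $\delta^2/4$, and \eqref{eq:gram} completes the proof.
\end{proof}

\begin{claim}\label{cl:stab}
W.h.p., $z_i(\theta)\in Z_i$ for all $i$ and all $\theta\in\ball$. If $\tau>0$, the norm and the Lipschitz constant of $\nabla f_i$ on $\ball$ are at most $\mathrm{poly}(m,d,G,H,1/\tau)$.
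\end{claim}
\begin{proof}
By (C2) we may assume that $\norm{V_1^0}\le C\sqrt d$, that $\norm{V_l^0}\le3$ for $2\le l<L$, that $\norm{W_L^0}\le3\sqrt{m/k}$ and that $\norm{v^0}\le2$. Fix $i$ and drop it from the notation. Let $\beta=\omega^{-4}$, let $s_l=V_l^0a_{l-1}$, and let $\Sigma_l=\mathrm{diag}(\mathbf 1[s_l>0])$. Call a matrix \emph{admissible} for layer $l$ if it equals $\Sigma_l+E+E'$, where $E$ is diagonal with at most $3\beta k$ nonzero entries, all in $[-2,2]$, and $\norm{E'}\le\beta$. We first prove that
\begin{equation}\label{eq:prod}
\norm{\tilde\Sigma_l\tilde V_l\cdots\tilde\Sigma_{l'}\tilde V_{l'}}\le CL\qquad(2\le l'\le l<L)
\end{equation}
whenever every $\tilde\Sigma_j$ is admissible and every $\norm{\tilde V_j-V_j^0}\le\beta$.

Suppose first that all $E'=0$ and $\tilde V_j=V_j^0$. By convexity of the norm in each entry, we may take the entries of the matrices $E$ in $\{0,\pm2\}$. This leaves $\exp(CL\beta k\log(1/\beta))$ choices. Fix one of them, and let $u$ be a unit vector determined by the layers before $j$. Conditionally on those layers, $\norm{(\Sigma_j+E)V_j^0u}^2$ is an average of $k$ independent sub-exponential variables. By the sign symmetry of each row of $V_j^0$, its mean is at most $1+C\beta$. By (C1), it exceeds $1+1/L$ with probability at most $2e^{-ck/L^2}$. So the product stretches a fixed vector by more than $2$ with probability at most $2Le^{-ck/L^2}$.

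Split the coordinates into $O(L^2)$ blocks of size at most $c'k/L^2$, with $c'$ small. Take a $1/2$-net of the unit sphere of each block. Since $L^3\beta\log(1/\beta)$ is small, a union bound covers all net points and all choices of $E$. The product then has norm at most $4$ on each block, and hence norm at most $K=CL$ overall. In the general case each factor changes by at most $C\beta$. Expanding the product gives the bound $K(1+C\beta K)^L\le2K$, which proves \eqref{eq:prod}.

By the Chernoff bound we may also assume that at most $2\beta k$ coordinates of $\sqrt k\,s_l$ lie in $[-2\beta,2\beta]$. Let $\theta\in\ball$ and $s_l'=V_lz_{l-1}$, and suppose that $\norm{s_l'-s_l}\le\beta^2$. Then all but $3\beta k$ coordinates of $\sqrt k\,s'_l$ have the same sign as in $s_l$ and magnitude at least $\beta$. Hence $(s_l')_+-(s_l)_+=\tilde\Sigma_l(s_l'-s_l)$ for an admissible $\tilde\Sigma_l$. Since $\tau/\beta\le\beta$, the matrix $\mathrm{diag}\,\sigma'(\sqrt k\,s_l')$ is admissible too.

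For the first layer, $\norm{s_1'-s_1}\le2\varrho+C\sqrt d\,G\varrho\le C\rho$, and so $\norm{z_1-a_1}\le C\rho$. For $l\ge2$,
\[
z_l-a_l=\tilde\Sigma_lV_l(z_{l-1}-a_{l-1})+(\text{a vector of norm at most }C\rho).
\]
By \eqref{eq:prod}, $\norm{z_l-a_l}\le CL^2\rho$. This gives $\norm{s'_{l+1}-s_{l+1}}\le\beta^2$, so the argument continues by induction. At the end, $CL^2\rho\le1/k$.

Finally, a directional derivative of $f_i$, or of any preactivation, is a sum of at most $L+2$ matrix products. By \eqref{eq:prod}, each run of factors from layers $2,\dots,L-1$ has norm $O(L)$. The remaining $O(1)$ factors are polynomially bounded. Thus the gradients are polynomially bounded, and every factor is polynomially Lipschitz in $\theta$. Changing the factors one at a time bounds the Lipschitz constant of $\nabla f_i$.
\end{proof}

\paragraph{The wide layer}
Write the rows of $W_L^0$ as $\sqrt{2/k}\,w_j$, where the $w_j$ are standard Gaussian vectors. Define $S(z)\in\R^m$ by $S_j(z)=\sigma(\sqrt2\ip{w_j,z})$. On the event of Claim~\ref{cl:stab}, for all $z,z'$ and all $\theta\in\ball$,
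\begin{equation}\label{eq:wide}
\norm{S(z)-S(z')}\le6\sqrt m\norm{z-z'},\qquad\norm{h_{i,L}-S(z_i(\theta))}\le4\rho\sqrt k.
\end{equation}
Split $[m]$ into two halves $I_1,I_2$. Let $f^{(s)}(z)=\sum_{j\in I_s}v_j^0S_j(z)$ be the initial output of half $s$.

\begin{claim}\label{cl:init}
W.h.p., for $s\in\{1,2\}$, all $i,j$ and all $z\in Z_i$,
\begin{gather*}
|f^{(s)}(z)|\le B/2,\qquad|f^{(s)}(z)-f^{(s)}(a_i)|\le\eps/2,\\
|f^{(s)}(a_i)-f^{(s)}(a_j)|\le B\norm{a_i-a_j}.
\end{gather*}
In particular, $F(\theta^0)\le2B^2$.
\end{claim}
\begin{proof}
Given the hidden layers, $f^{(s)}$ is a centered Gaussian process. By \eqref{eq:wide}, its increments have standard deviation at most $6\norm{z-z'}$, and its variance at $a_i$ is $O(1)$. By (C3), it oscillates by at most $C/\sqrt k\le\eps/2$ on $Z_i$. The other two bounds follow from Gaussian tails, since $C\sqrt{\log n}\le B/4$. Finally $|f_i(\theta^0)|\le B$, so $F(\theta^0)\le2+B^2$.
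\end{proof}

\paragraph{Case 1: competing with a summary}
We first show that a short output vector can express any slowly varying values on $N$ prototypes.

\begin{claim}\label{cl:rep}
Fix narrow layers that satisfy Claim~\ref{cl:geo}, and a set $\mathcal P$ of at most $N$ indices. Let $I$ be one of the two halves. Let the values $\bar g_p\in[-2B,2B]$ be independent of $(w_j)_{j\in I}$, and suppose that $|\bar g_p-\bar g_{p'}|\le2\eps$ whenever $\norm{x_p-x_{p'}}<\delta$. Then w.h.p.\ there is a vector $u$ with $\norm u\le\frac12\omega^6\sqrt{N/m}$ such that, for all $i$ and all $z\in Z_i$,
\[
|\ip{u,S(z)}|\le3B,\qquad|\ip{u,S(z)}-\bar g_p|\le6\eps\ \text{ whenever }\norm{x_i-x_p}\le r.
\]
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:code} to $(e_p)_{p\in\mathcal P}$, with $K=2B$ and $D=\lceil15B/\delta^2\rceil$. If $\norm{x_p-x_{p'}}\ge\delta$, then $\pi_{pp'}\le e^{-3B}$ by Claim~\ref{cl:geo}. Therefore
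\[
|Q(e_p)-\bar g_p|\le2\eps+4Bne^{-3B}\le3\eps.
\]
If $z\in Z_i$ and $\norm{x_i-x_p}\le r$, then $z/\norm z$ is within $3r$ of $e_p$. Since $12B\sqrt D\,r\le\eps$, we get
\begin{equation}\label{eq:Q}
|Q(z/\norm z)-\bar g_p|\le4\eps.
\end{equation}

Let $q=2D\le\omega^3$ and $\Psi=\Psi_A/(\sqrt2\mu_q)$. Then $\E\Psi^2\le CB^2Nq^{5/2}\le N\omega^{10}$. The $q$-th Hermite coefficient of $t\mapsto\sigma(\sqrt2\norm zt)$ is within $\tau$ of $\sqrt2\norm z\mu_q$. By \eqref{eq:herm}, for $z\in Z_i$,
\begin{equation}\label{eq:mean}
\E[\Psi(w)\sigma(\sqrt2\ip{w,z})]=(\norm z\pm C\tau q^{5/4})\,Q(z/\norm z)=Q(z/\norm z)\pm\eps.
\end{equation}

Choose $\lceil\omega\rceil$ disjoint groups in $I$, each of size $m'\ge m/(7\omega)$. For a given group, let $u_j=\Psi(w_j)/m'$ on the group and $u_j=0$ elsewhere. Then $\E\norm u^2\le7N\omega^{11}/m$. By (C4), the largest deviation of $\ip{u,S(z)}$ from its mean over $\norm z\le2$ has expectation at most
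\[
C\sqrt{(k+2q+1)N\omega^{11}/m}\le\eps/4.
\]
By Markov's inequality, with probability at least $1/2$ the vector $u$ has the required norm and the deviation is at most $\eps$. The groups are independent, so one of them succeeds except with probability $2^{-\omega}$. The claim now follows from \eqref{eq:Q}, \eqref{eq:mean} and $|Q|\le2B$.
\end{proof}

The comparison vector $v^*$ must also cancel the random initial output. This output depends on the neurons that we want to use, so we let each half of the layer cancel the other half.

\begin{claim}\label{cl:A}
Fix a summary with at most $N$ prototypes. W.h.p., condition (A) holds with $\bar F$ equal to its cost, $R=\omega^6\sqrt{N/m}$ and $\zeta=\eps/n$.
\end{claim}
\begin{proof}
Apply Claim~\ref{cl:rep} on $I_2$ with the values $g_p-f^{(1)}(a_p)$, and on $I_1$ with the values $-f^{(2)}(a_p)$. In each case the values are independent of the half being used. They meet the other hypotheses by Claims~\ref{cl:geo} and~\ref{cl:init}, because $B(\delta+r)\le\eps$. Let $u,u'$ be the resulting vectors, and put $v^*=v^0+u+u'$. Then $\norm{v^*-v^0}\le R$ and $\norm{v^*}\le3$.

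Let $\theta\in\ball$ and $z=z_i(\theta)\in Z_i$. By \eqref{eq:wide}, the output $\ip{v^*,h_{i,L}}$ is within $12\rho\sqrt k\le\eps$ of
\[
f^{(1)}(z)+f^{(2)}(z)+\ip{u,S(z)}+\ip{u',S(z)}.
\]
So the output always has magnitude at most $8B$. If $\norm{x_i-x_p}\le r$, then $|f^{(s)}(z)-f^{(s)}(a_p)|\le\eps/2+2Br\le\eps$. In that case the output is within $\eps+2\eps+12\eps=15\eps$ of $g_p$. Hence the loss is at most the cost of the summary. Finally,
\[
5R\log(F(\theta^0)/\zeta)\le10RB\le\omega^7\sqrt{N/m}\le\varrho.\qedhere
\]
\end{proof}

\paragraph{Case 2: exact interpolation}
In this case we assume that $N=n$ and that $\norm{x_i\pm x_j}\ge\delta$ for all $i\ne j$. The key step is the following small-ball estimate.

\begin{claim}\label{cl:small}
Fix narrow layers that satisfy Claim~\ref{cl:geo}, and an even integer $M\in[\omega^6,\omega^6+2]$. Let $z_i\in Z_i$ for each $i$, and let $\lambda\in\R^n$ be a unit vector. Then $X(w)=\sum_i\lambda_i\sigma(\sqrt2\ip{w,z_i})$ satisfies
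\[
\Pr[\,|X(w)|\ge c/M^2\,]\ge c/M.
\]
\end{claim}
\begin{proof}
We first show that any four of the $z_i$ are robustly independent. The matrix $t_{ij}=\kappa^{L-2}(\ip{x_i,x_j})$ is positive semidefinite with unit diagonal. Off the diagonal, $|t_{ij}|\le1-\delta^2/4$. For $L=2$ this follows from our assumption, and for $L>2$ from Claim~\ref{cl:geo} and $\kappa\ge0$. Let $q$ be the smallest even integer above $8/\delta^2$. On any four indices, $(t_{ij}^q)\succeq I/2$ by diagonal dominance. All entrywise powers of $(t_{ij})$ are positive semidefinite, so on these indices
\[
(\kappa(t_{ij}))\succeq\mu_q^2I\succeq c\delta^5I\succeq2\omega^{-5}I.
\]
By \eqref{eq:gram}, the Gram matrix of any four of the $z_i$ is at least $\omega^{-5}I$. Thus the projection of $z_i/\norm{z_i}$ onto the span of any three others has squared length at most $1-\omega^{-5}/2$.

Let $w,w'$ be independent standard Gaussian vectors. For $0\le j<2M$, the vector $w^{(j)}=w\cos(\pi j/M)+w'\sin(\pi j/M)$ is standard Gaussian too. Define
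\[
Y_i=\sum_{j=0}^{2M-1}(-1)^j\sigma(\sqrt2\ip{w^{(j)},z_i}),\qquad
Y=\sum_i\lambda_iY_i=\sum_j(-1)^jX(w^{(j)}).
\]
The variable $Y_i$ is a function of the planar Gaussian $(\ip{w,z_i},\ip{w',z_i})/\norm{z_i}$. Write this point as $s(\cos\varphi,\sin\varphi)$. A rotation by $\pi/M$ changes the sign of $Y_i$, so its frequencies in $\varphi$ are odd multiples of $M$. It is therefore orthogonal to all polynomials of degree below $M$.

For even $j\ge2$, the coefficient of $\cos j\varphi$ in $(\cos\varphi)_+$ is $\pm2/(\pi(j^2-1))$. Hence
\[
Y_i=\sqrt2\norm{z_i}\,s\cdot2M\sum_{j=M,3M,\dots}\frac{\pm2\cos j\varphi}{\pi(j^2-1)}+O(M\tau).
\]
Since $M\tau\le C\omega^{-12}/M$, this gives $\E Y_i^2\ge c/M^2$ and $\E Y_i^6\le C/M^6$.

Condition on the projections of $w$ and $w'$ onto the span of at most three other points $z_j$. This determines the corresponding $Y_j$. By \eqref{eq:noise}, the conditional mean of $Y_i$ has $L^2$ norm at most
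\[
(1-\omega^{-5}/2)^{M/2}\,C/M\le n^{-10}/M.
\]
Now consider a product of two or four of the $Y_i$ in which some index occurs exactly once. By Cauchy--Schwarz, its mean is $O(n^{-10}M^{-2})$ or $O(n^{-10}M^{-4})$, respectively. Expanding the moments of $Y$ and using $\sum_i|\lambda_i|\le\sqrt n$, we obtain
\[
\E Y^2\ge c/M^2,\qquad\E Y^4\le C/M^4.
\]
By Paley--Zygmund, $|Y|\ge c/M$ with probability at least $c$. When this happens, one of the $2M$ values $|X(w^{(j)})|$ is at least $c/(2M^2)$. All of them have the law of $|X(w)|$, so a union bound proves the claim.
\end{proof}

\begin{claim}\label{cl:B}
W.h.p., $\norm{\sum_i\lambda_ih_{i,L}}\ge\omega^{-16}\sqrt m$ for all $\theta\in\ball$ and all unit vectors $\lambda$. Consequently, condition (B) holds for the squared loss with $\gamma=\omega^{-16}\sqrt{m/n}$.
\end{claim}
\begin{proof}
Fix $\lambda$ and $(z_i)\in\prod_iZ_i$. By Claim~\ref{cl:small} and the Chernoff bound, at least $cm/M$ neurons satisfy $|X(w_j)|\ge c/M^2$, except with probability $e^{-cm/M}$. In that case
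\begin{equation}\label{eq:smin}
\Big\|\sum_i\lambda_iS(z_i)\Big\|\ge c\sqrt m\,M^{-5/2}.
\end{equation}
Take nets of radius $1/(nM^3)$ in the unit sphere of $\R^n$ and in each $Z_i$. Their product has at most $(CnM^3)^{n(k+1)}\le e^{nk\omega}$ points. Since $m/M\ge n\omega^{75}$, w.h.p.\ \eqref{eq:smin} holds at all of them. By \eqref{eq:wide}, moving to the nearest net point changes the left side by at most $C\sqrt m/M^3$. So \eqref{eq:smin} holds everywhere, with a smaller $c$.

Now take $z_i=z_i(\theta)$. Replacing $S(z_i)$ by $h_{i,L}$ costs at most $4\rho\sqrt{kn}\le\sqrt n$, which proves the first statement. For $\ell_i(t)=(t-y_i)^2/2$ we have $\nabla_vF=\frac1n\sum_i(f_i-y_i)h_{i,L}$. Hence $\norm{\nabla_vF}\ge\gamma\sqrt{2F}$. Also $5\sqrt{2F(\theta^0)}\le10B\le\omega\le\gamma\varrho$.
\end{proof}

\paragraph{Putting everything together}
By Claims~\ref{cl:stab} and~\ref{cl:init}, for $\tau>0$ the number $J$ in Lemma~\ref{lem:sgd} can be taken to be a fixed polynomial in $n,m,d,G,H$ and $1/\tau$. Let $\eta_0=1/(8J^5)$. Note that $R\le1$ in Claim~\ref{cl:A} and $\gamma\ge1$ in Claim~\ref{cl:B}. Combining these two claims with Lemmas~\ref{lem:sgd} and~\ref{lem:relu} proves our main theorems. Both hold for every batch size and every sequence of data orders.

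\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--4 hold. Let $\mathrm{OPT}_N$ be the smallest cost of a summary with at most $N$ prototypes. Then w.h.p.\ the following holds. If $\tau>0$ and $\eta\le\eta_0$, SGD reaches
\[
F\le\mathrm{OPT}_N+\eps/n
\]
within $n/(\eta\eps)$ epochs. For ReLU, it reaches the same loss for all sufficiently small $\eta$.
\end{theorem}

\begin{theorem}\label{thm:interp}
Suppose that Assumptions 1--4 hold with $N=n$, $\eps=1$ and $B=\log n$, and that $\norm{x_i\pm x_j}\ge\delta$ for $i\neq j$. Let $\ell_i(t)=(t-y_i)^2/2$, with arbitrary $y_i\in[-1,1]$. Then w.h.p.\ the following holds. If $\tau>0$ and $\eta\le\eta_0$, the loss after $t$ epochs is at most $2(1-\eta)^t\log^2n$. For ReLU and any $\zeta>0$, SGD reaches $F\le\zeta$ for all sufficiently small $\eta$.
\end{theorem}

For classification, Theorem~\ref{thm:main} gives an accuracy guarantee of the kind sought in \cite{Sch}.

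\begin{corollary}\label{cor:class}
Let $y_i\in\{\pm1\}$ and $\ell_i(t)=\log(1+e^{-y_it})$. Suppose that Assumptions 1--4 hold with $\eps=1/2$ and $B=2\log n$, so that $r=\delta/(400\log^2n)$. Suppose that some $N$ examples satisfy two conditions: those with opposite labels are at least $\delta$ apart, and all but a $\nu$-fraction of the data is within $r$ of one with the same label. Then w.h.p.\ SGD, run as in Theorem~\ref{thm:main}, reaches accuracy $1-O(\nu\log n)$. If $\nu=0$, it classifies every example correctly.
\end{corollary}
\begin{proof}
The values $g_p=By_p$ form a summary of cost at most $e^{8}/n^2+\nu(1+8B)$. Each misclassified example contributes at least $\log2$ to $nF$. By Theorem~\ref{thm:main}, the number of mistakes is at most $0.8+O(\nu n\log n)$. Since this number is an integer, the result follows.
\end{proof}

In particular, if the two classes are $\delta_0$ apart, we may take $\delta=\min\{\delta_0,1/(4L\log n)\}$ and use any $r$-net of the data, with $\nu=0$.

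\subsection{Connection between $N$ and the size of the model}\label{sec:lower}
The linear dependence on $N$ cannot be improved in general, whatever the training algorithm.

\begin{claim}
Let $d\ge C\log N$. Suppose that an architecture with $P$ parameters can fit every dataset in Corollary~\ref{cor:class} with $\nu=0$. If it is a ReLU network with $L$ hidden layers, then $P=\Omega(N/(L\log N))$. If it is any model that stores $s$ bits per parameter, then $P\ge N/s$.
\end{claim}
\begin{proof}
The unit sphere of $\R^d$ contains $N$ points at pairwise distance at least $1$. Repeat them to obtain $n$ examples. Each of the $2^N$ labelings of these points satisfies the hypothesis, so the architecture shatters them. Counting gives $2^{sP}\ge2^N$. ReLU networks with $P$ parameters and $L$ hidden layers have VC dimension $O(PL\log P)$ \cite{BHLM}, which gives the first bound.
\end{proof}

\end{document}
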